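# How Margins Should Be Enlarged in Perceptron Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A hyperplane has one margin, but a perceptron decision tree has a margin $\gamma_v$ at every node, so there are many ways to make its margins maximal. We show that they generalize at different rates. Suppose that data in the unit ball, of unrestricted dimension, are separated by a tree with $K\ge2$ nodes and margins at least $\gamma$. From $m$ examples, choose a consistent tree with at most $K$ nodes that minimizes $\sum_v\gamma_v^{-p}$; for $p=\infty$, maximize the smallest margin. For $\gamma$ below an absolute constant and $m\ge(K/\gamma)^8$, we prove that the worst-case error has order $K\min\{p+\ln K,\ln m\}/(\gamma^2m)$, uniformly for $2\le p\le\infty$, and order $K^{2/p}/(\gamma^2m)$ for each fixed $1\le p<2$. Thus maximizing the smallest margin, which is optimal for one node, loses a factor $\ln m$ already for two. Minimizing the sum of inverse squared margins removes every logarithm of $m$, although the problem is not convex.

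**Key Words:** Decision Trees, Perceptron, Maximal Margin, Lower Bounds, Learning Theory.

## 1 Introduction

A Perceptron Decision Tree (PDT) classifies a point by a sequence of hyperplane tests. Bennett, Cristianini, Shawe-Taylor and Wu [5], following [15], bounded its error independently of the dimension. Suppose that a tree with $K$ nodes classifies $m$ examples from the unit ball with margins $\gamma_v$, and put $D=\sum_v\gamma_v^{-2}$. At fixed confidence, their Theorem 3.10 bounds the error by $O((D\ln^2m+K\ln m)/m)$. They proposed several ways of enlarging the margins and left open which is best.

For a single hyperplane the situation is understood. An arbitrary hyperplane with margin $\gamma$ can have error of order $\ln(\gamma^2m)/(\gamma^2m)$, and no more [10, 13]. For the hyperplane of *maximal* margin the logarithm disappears. Hanneke and Kontorovich [11] proved this with the stable compression schemes of [6], using the convexity of the problem. For several hyperplanes, the capacity estimates of [2, 9] give error bounds that still contain logarithms of $m$. Such logarithms can be avoided by specially designed learners [1, 14], but this says nothing about the tree with the largest margins. Differences between large and nearly maximal margins have also been found on particular distributions [8].

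In this paper we determine how far the bound of [5] improves when the margins are made maximal. We study the consistent trees with at most $K$ nodes that minimize $\sum_v\gamma_v^{-p}$, on distributions that some such tree separates with all margins at least $\gamma$. For $K\ge2$, $\gamma$ below an absolute constant and $m\ge(K/\gamma)^8$, three natural criteria have the worst-case errors in Table 1.

| Criterion | $p$ | Order of the error |
|---|---|---|
| minimize $\sum_v1/\gamma_v$ | $1$ | $K^2/(\gamma^2m)$ |
| minimize $\sum_v1/\gamma_v^2$ | $2$ | $K\ln K/(\gamma^2m)$ |
| maximize $\min_v\gamma_v$ | $\infty$ | $K\ln m/(\gamma^2m)$ |

Table 1: Three cases of Theorems 3.7 and 4.6. With one node, all three criteria give the Support Vector Machine.

Each lower bound comes from one distribution on which *every* optimal tree errs, so no rule for breaking ties can help. Neither can the algorithm FAT of [5], which places a maximal margin hyperplane at each node. The upper bounds include a refinement of the theorem of [5] for arbitrary consistent trees. In it, the logarithm of $m$ multiplies only the amount by which $D$ exceeds its least possible value. All the results are statistical, and we do not consider the cost of finding an optimal tree.

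## 2 Perceptron Decision Trees and Their Margins

Inputs lie in the unit ball of a Euclidean space, and labels are 0 or 1. A sample $S$ consists of $m$ independent examples from a distribution $P$. The probability that $T$ misclassifies a fresh example is $\mathrm{err}(T)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.1** *A* PDT *is a binary tree with a label at each leaf and an affine function $f_v(x)=\langle w_v,x\rangle+b_v$ at each internal node $v$. An input takes the positive branch at $v$ if $f_v(x)>0$, and the negative branch otherwise. It receives the label of the leaf that it reaches.*

By *nodes* we mean internal nodes. The *depth* is the largest number of nodes on a path, and the *architecture* is the binary tree together with its leaf labels.

**Definition 2.2** *The* level *of an example $(x,y)$ in $T$ is 0 if $T(x)\ne y$. Otherwise it is the minimum of 1 and the values $|f_v(x)|$ along the path of $x$. The tree* fits *a set of examples if they all have level 1.*

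If $T$ fits $S$, the examples that reach $v$ are at distance at least $1/\|w_v\|$ from its hyperplane. Conversely, a consistent tree with margins $\gamma_v>0$ fits $S$ once it is scaled so that $\|w_v\|=1/\gamma_v$. We therefore put
$$J_p(T)=\sum_v\|w_v\|^p,\qquad J_\infty(T)=\max_v\|w_v\|,\qquad D(T)=J_2(T).$$

**Definition 2.3** *A tree is* $(K,p)$-optimal *for $S$ if it minimizes $J_p$ among the trees with at most $K$ nodes that fit $S$. For $0<\gamma\le1$, the class $\mathcal P(K,\gamma)$ consists of the distributions whose support is fitted by a tree with at most $K$ nodes and $J_\infty\le1/\gamma$.*

The minimum is attained whenever some tree fits $S$. There are finitely many architectures and ways of routing $S$, and each leaves a quadratic program at every node.

**Examples.**

- A $(K,2)$-optimal tree minimizes the margin term in the bound of [5].
- A $(K,1)$-optimal tree minimizes the sum of the reciprocal margins. The algorithm MOC1 of [5] penalizes the reciprocal margin greedily, one node at a time.
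- A $(K,\infty)$-optimal tree makes its smallest margin as large as possible.

The *excess* $\Delta(T)$ of a tree that fits $S$ is $D(T)$ minus the least value of $D$ among the trees of the same architecture that fit $S$. Thus $0\le\Delta(T)\le D(T)$, and a $(K,2)$-optimal tree has excess zero.

## 3 Analysis of Generalization

We will count the ways in which $k$ examples can be removed from a sequence so that an optimal tree for the rest misclassifies all $k$ of them. The count turns out not to depend on the length of the sequence, and this removes the logarithm.

To describe such a set we rebuild the tree, repeatedly adding a most violated constraint and asking for advice about the route of an example. This device comes from the theory of core-sets [4, 12]. The difficulty is that the number of rounds may greatly exceed $D$, so we cannot afford advice in every round. Optimality will show that little advice is needed in the later rounds.

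We begin with a single node. A *constraint* $(s,x,t)$, where $s=\pm1$, $\|x\|\le1$ and $t\in\{0,1\}$, is the requirement $sf(x)\ge t$ on an affine function $f$. The *solution* $\phi(x)=\langle u,x\rangle+b$ of a list of constraints is defined as follows.

- For the empty list it is 0.
- For a single constraint it is the constant $s$.
- Otherwise it is the affine function that satisfies the list and has least $\|u\|$.

**Lemma 3.1** *Let a list be built by appending constraints that all hold for $f=\langle w,\cdot\rangle+b'$. Suppose that the first has $t=1$ and that each later one is violated by the current solution. Then the solutions are well defined and $\|u\|\le\|w\|$. Appending to a nonempty list a constraint with $s\phi(x)\le t-\theta$, where $0<\theta\le1$, increases $\|u\|^2$ by at least $\theta^2/4$.*

**Proof:** The second constraint must have the sign opposite to the first. From then on, the feasible vectors $u$ are those with $\langle u,x-x'\rangle\ge t+t'$ for all pairs $(+1,x,t)$, $(-1,x',t')$ in the list. They form a closed convex set containing $w$. The first pair forces $\|u\|\ge1/2$, which proves the claimed increase for the second constraint.

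The shortest feasible $u$ is unique. It satisfies some pair inequality with equality, since otherwise it could be shrunk. This determines $b$, and both constraints of that pair hold with equality.

Now append a further constraint $(s,x,t)$, obtaining $\phi'$ with weight vector $u'$. Let $x'$ be the point of a constraint of sign $-s$ that $\phi$ satisfies with equality. Then $s(\phi'-\phi)(x)\ge\theta$ and $s(\phi'-\phi)(x')\le0$, so $\|u'-u\|\ge\theta/2$. Since $u$ is the shortest vector of a convex set containing $u'$, we have $\|u'\|^2\ge\|u\|^2+\|u'-u\|^2$. $\square$

The next definition isolates the consequence of optimality that we need: a much cheaper tree must violate some example appreciably.

**Definition 3.2** *Let $B\ge1$, $a\ge1$, and let $j\ge0$ be an integer. A tree $T$ that fits $S$ is* $(B,a,j)$-tight *on $S$ if $D(T)\le B$ and the following holds. Let $U$ be any tree of the same architecture whose weight vectors satisfy $\|u_v\|\le\|w_v\|$ for all $v$, and whose* gap *$g=D(T)-D(U)$ is at least $(j+1)/16$. Then some example of $S$ has level at most $1-(g/B)^a/(4a)$ in $U$.*

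**Lemma 3.3** *(i) If $T$ fits $S$ and $B\ge\max\{1,D(T)\}$, then $T$ is $(B,1,\lfloor32\Delta(T)\rfloor)$-tight.*

*(ii) Let $1\le p<\infty$ and $\gamma\le1$. If $T$ is $(K,p)$-optimal and $J_p(T)\le K\gamma^{-p}$, then $T$ is $(B,a,0)$-tight with $B=K^{\max\{1,2/p\}}/\gamma^2$ and $a=\max\{1,p/2\}$.*

**Proof:** In (ii), $D(T)\le B$ follows from $J_2\le J_p^{2/p}$ if $p\le2$, and from the power mean inequality if $p\ge2$.

Let $U$ be as in Definition 3.2, and let $1-\eta$ be the least level of an example of $S$ in $U$. If $\eta=1$ there is nothing to prove. Otherwise, dividing the functions of $U$ by $1-\eta$ gives a tree that fits $S$.

(i) We obtain $D(U)\ge(1-\eta)^2(D(T)-\Delta(T))$, so $g\le\Delta(T)+2\eta B$. Since $g\ge(j+1)/16>2\Delta(T)$, it follows that $\eta\ge g/(4B)$.

(ii) We obtain $J_p(U)\ge(1-\eta)^pJ_p(T)$, so
$$J_p(T)-J_p(U)\le p\eta K\gamma^{-p}.\tag{1}$$
Suppose that $p\le2$. Then $K\gamma^{-p}=B^{p/2}$, and the derivative of $t^{p/2}$ on $(0,B]$ is at least $\frac p2B^{p/2-1}$. The left side of (1) is therefore at least $\frac p2B^{p/2-1}g$, which gives $\eta\ge g/(2B)$.

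Suppose that $p\ge2$. Then $K\gamma^{-p}=K^{1-a}B^a$, and the left side of (1) is at least $\sum_v(\|w_v\|^2-\|u_v\|^2)^a\ge K^{1-a}g^a$. This gives $\eta\ge(g/B)^a/(2a)$. $\square$

In the next two lemmas we fix $K,B,a,j$, together with a class of trees $\mathcal T$ and a number $\Lambda$ of one of two kinds.

- **(A)** $\mathcal T$ consists of the trees with at most $K$ nodes and depth at most $h$, where $h\ge1$, and $\Lambda=\ln(2h)$.
- **(B)** $\mathcal T$ consists of the trees with at most $K$ nodes and $J_p\le B^{p/2}$, where $1\le p<2$ and $K\le B^{p/2}$, and $\Lambda=1/(2-p)$.

Given examples $(x_i,y_i)$ for $1\le i\le m+k$, call a set $E$ of $k$ indices *bad* if some $T\in\mathcal T$ is $(B,a,j)$-tight on the examples outside $E$ and misclassifies every example in $E$.

**Lemma 3.4** *The number of bad sets is at most*
$$3^k\,e^{C(aB+(B+K)\Lambda)}\sum_{i\le j}\binom{m+k}{i}.$$

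**Proof:** Fix a bad set $E$ and a tree $T$ that witnesses it, and let $S$ consist of the examples outside $E$. We describe a process that finds $E$, and then a short record from which the process can be replayed.

*The process.* Each node $v$ has a list of constraints satisfied by $f_v$, initially empty. Let $\phi_v$ be its solution, and let $U$ be the tree with the architecture of $T$ and the functions $\phi_v$. Indices of $E$ are *flagged* one at a time, and we stop when all $k$ are flagged.

In each round, take the unflagged example $(x,y)$ of least level in $U$, breaking ties by index. Write its level as $1-\eta$, and let $g=D(T)-D(U)$.

**Type I: $\eta\ge1/2$.** If the example is in $E$, flag it. Otherwise $T$ fits it. If the paths of $x$ in $T$ and $U$ differ, let $v$ be the node where they part. If they agree, let $v$ be a node on them with $|\phi_v(x)|\le1/2$. In either case the sign $s$ of $f_v(x)$ satisfies $sf_v(x)\ge1$ and $s\phi_v(x)\le1/2$. Append $(s,x,1)$ at $v$.

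**Type II: $\eta<1/2$ and $g\ge(j+1)/16$.** No example of $S$ is flagged, so tightness gives
$$\eta\ge(g/B)^a/(4a).\tag{2}$$
The tree $U$ classifies $x$ correctly, and there are two possibilities.

- The paths of $x$ in $T$ and $U$ agree. Then $T$ classifies $x$ correctly, so the example belongs to $S$ and $T$ fits it. At the first node $v$ of the path with $|\phi_v(x)|=1-\eta$, append $(\operatorname{sign}\phi_v(x),x,1)$. We call this round *silent*.
- The paths part at a node $v$. Append $(-\operatorname{sign}\phi_v(x),x,0)$ at $v$. This constraint holds for $f_v$, and $\phi_v$ violates it by more than $1/2$. We call this round a *surprise*.

**Type III: $\eta<1/2$ and $g<(j+1)/16$.** Take instead the least unflagged index $i\in E$. Its level exceeds $1/2$, so $U$ classifies $x_i$ correctly, while $T$ does not. At the node $v$ where the paths part, append $(-\operatorname{sign}\phi_v(x_i),x_i,0)$. Then flag $i$.

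An example whose path in $U$ meets an empty list has level 0. Hence the first constraint at any node is appended in a round of type I, and Lemma 3.1 applies. In particular $\|u_v\|\le\|w_v\|$ throughout, and $g$ is nonincreasing and stays in $[0,B]$.

A silent round decreases $g$ by at least $\eta^2/4$. Call the constraints appended in all other rounds *named*. Each named constraint, except the first at its node, decreases $g$ by at least $1/16$. So node $v$ receives $n_v\le1+16\|w_v\|^2$ named constraints, and there are at most $Q=\lfloor K+16B\rfloor$ in all. There are at most $j$ rounds of type III. By (2) and $g\ge1/16$, the number $r$ of rounds of type II is at most $64a^2B(16B)^{2a}$. The process therefore stops.

*The record* has five parts.

1. The architecture of $T$.
2. For each round of type I, either the symbol "flag" or the sign $s$.
3. The sequence of nodes that receive named constraints.
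4. The number $r$, and the positions of the surprises among the rounds of type II.
5. The set of indices flagged in rounds of type III.

The examples and the record determine the process. Indeed, the current lists and flags determine $U$, $x$ and $\eta$, and hence whether a round has type I. Among the other rounds the first $r$ have type II, because $g$ is nonincreasing. A silent round needs no further information, and a surprise needs only its node. The indices in part 5 are used in increasing order. So the record determines $E$.

*Counting the records.* Part 1 has at most $4\cdot8^K$ values. Part 2, padded to length $k+Q$, has $3^{k+Q}$ values. Part 5 has at most $\sum_{i\le j}\binom{m+k}i$ values.

For part 3 in case (A), specify each node by its position on the path in $U$ of the example concerned. After padding, this gives $h^Q$ values.

For part 3 in case (B), there are at most $2^{Q+K}$ vectors $(n_v)$, and each arises from at most $\prod_v(Q/n_v)^{n_v}$ sequences. Put $\theta=1-p/2$. Using $\ln t\le t^\theta/\theta$ and $B\le Q$, we find
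$$\sum_vn_v\ln\frac Q{n_v}\le\frac{Q^\theta}\theta\sum_vn_v^{p/2}\le\frac{Q^\theta}\theta\bigl(K+16J_p(T)\bigr)\le\frac{17Q}\theta .$$
In both cases part 3 has at most $e^{C(B+K)\Lambda}$ values.

For part 4, the number $r$ has at most $e^{CaB}$ values. Say that a round of type II has *stage* $\ell\ge0$ if it starts with $2^{-\ell-1}B<g\le2^{-\ell}B$. By (2), such a round decreases $g$ by at least $\eta_\ell^2/4$, where $\eta_\ell=2^{-a(\ell+1)}/(4a)$. Stages occur in increasing order, so the rounds of stage $\ell$ lie among the first $N_\ell=4B/\eta_\ell^2$ rounds of type II. At most $s_\ell=16B2^{-\ell}$ of them are surprises.

For real $0<s\le N$, a set of at most $N$ elements has at most $(eN/s)^s$ subsets of size at most $s$. The logarithm of the number of choices for the surprises is therefore at most
$$\sum_{\ell\ge0}s_\ell\ln\frac{eN_\ell}{s_\ell}=16B\sum_{\ell\ge0}2^{-\ell}\ln\bigl(4ea^2\,4^{a(\ell+1)}2^\ell\bigr)\le CaB .$$
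Multiplying the five counts proves the lemma. $\square$

We pass from counting to probability by a moment argument of the kind used in [7]. An expression $t\ln(2+m/t)$ is read as 0 at $t=0$; it is increasing in $t$.

**Lemma 3.5** *With probability at least $1-\delta$, every $T\in\mathcal T$ that is $(B,a,j)$-tight on $S$ satisfies*
$$\mathrm{err}(T)\le\frac Cm\Bigl(aB+(B+K)\Lambda+j\ln\bigl(2+\tfrac mj\bigr)+\ln\tfrac1\delta\Bigr).$$

**Proof:** For $k\le m$ the bound of Lemma 3.4 is at most $3^ke^L$, where $L=C(aB+(B+K)\Lambda+j\ln(2+m/j))\ge1$. Take $k=\lceil L+\ln(1/\delta)\rceil$ and $\epsilon=3ek/m$. If $k>m$ the claim is trivial.

Otherwise, let $\beta$ be the probability that some tight tree in $\mathcal T$ has error above $\epsilon$. Among $m+k$ independent examples, each fixed set of $k$ indices is bad with probability at least $\beta\epsilon^k$. Hence $\beta\epsilon^k\binom{m+k}k\le3^ke^L$. Since $\binom{m+k}k\ge(m/k)^k$, we get $\beta\le e^{L-k}\le\delta$. $\square$

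The first consequence applies to any tree that fits the sample.

**Theorem 3.6** *For every distribution, with probability at least $1-\delta$, every tree $T$ that fits $S$ satisfies*
$$\mathrm{err}(T)\le\frac Cm\left((D(T)+K)\ln(2h)+\Delta(T)\ln\Bigl(2+\frac m{\Delta(T)}\Bigr)+\ln\frac1\delta\right),$$
*where $K\ge1$ is its number of nodes and $h$ is its depth.*

**Proof:** Apply Lemma 3.5 in case (A), with $a=1$, to all integers $K,h,B\ge1$ and $j\ge0$. Use the confidence parameters $\delta2^{-K-h-B-j-1}$, whose sum is $\delta$. By Lemma 3.3(i), a given tree is covered by $B=\lfloor D(T)\rfloor+1$ and $j=\lfloor32\Delta(T)\rfloor$. Since $h\le K$ and $j\le32B$, the bound follows. $\square$

If every node sends examples both ways, then $\|w_v\|\ge1$ and so $K\le D(T)$. At fixed confidence, such a tree of excess zero has error $O(D(T)\ln(2h)/m)$.

The second consequence concerns optimal trees. Put
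$$\rho_p(K,m)=\begin{cases}K^{2/p}&\text{if }1\le p<2,\\ K\min\{p+\ln K,\ \ln m\}&\text{if }2\le p\le\infty.\end{cases}$$

**Theorem 3.7** *Let $K,m\ge2$, $1\le p\le\infty$ and $P\in\mathcal P(K,\gamma)$. With probability at least $1-\delta$, every $(K,p)$-optimal tree satisfies*
$$\mathrm{err}(T)\le C_p\,\frac{\rho_p(K,m)}{\gamma^2m}+C\,\frac{\ln(1/\delta)}m,$$
*where $C_p=C$ for $p\ge2$ and $C_p=C/(2-p)$ for $p<2$.*

**Proof:** For finite $p$, an optimal tree has $J_p(T)\le K\gamma^{-p}$, so Lemma 3.3(ii) applies. If $p<2$, Lemma 3.5 in case (B) gives the result. If $2\le p<\infty$, case (A) with $h=K$ gives the bound with $p+\ln K$.

For $2\le p\le\infty$ we also have $\Delta(T)\le D(T)\le K/\gamma^2$. Theorem 3.6 then gives the bound with $\ln m$ when $m\ge K$. That bound is trivial when $m<K$. $\square$

## 4 Lower Bounds

We now construct three distributions that together match Theorem 3.7. Throughout this section $K\ge2$, $\gamma\le\gamma_0$ for a sufficiently small absolute constant $\gamma_0$, and $m\ge(K/\gamma)^8$. The dimension depends on these parameters.

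Rare points that the sample misses are the usual source of logarithmic lower bounds [3, 10]. They show that *some* consistent hypothesis is poor. Here we must arrange that the margin criterion strictly prefers the poor hypotheses to all others.

### 4.1 A common frame

We use orthonormal vectors $e_1,\dots,e_K$, and one further vector $e'_i$ for each index $i$ in a finite set. The coordinates of $x$ are written $x_v$ and $x'_i$, and the coordinate of $w_v$ along $e'_i$ is $w'_{v,i}$.

Given $\alpha_v\in(0,1]$, the *frame* consists of the *anchors* $z_v=\alpha_ve_v$, with label 1, and the points $z_v/2$ and $(z_u+z_v)/2$ for $u\ne v$, with label 0. Each distribution also contains *items* $\xi_i$, with label 1. It may contain some *guards*: the guard $(i,v)$ is the point $(\xi_i+z_v)/2$, with label 0.

**Lemma 4.1** *Let $T$ have at most $K$ nodes and fit a sample $S$ that contains the frame. Then $T$ has exactly $K$ nodes. Its functions can be numbered, and multiplied by signs, so that:*

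*(a) $f_v(z_v)\ge1$, and $f_v\le-1$ on every example of $S$ with label 0;*

*(b) every example of $S$ with label 1 has $f_v\ge1$ for some $v$;*

*(c) $T(x)=1$ if some $f_v(x)>0$, and $T(x)=0$ if every $f_v(x)<0$;*

*(d) $\langle w_v,z_v\rangle\ge4$, and if $f_v(\xi_i)\ge1$ then $T$ misclassifies the guard $(i,v)$.*

**Proof:** The inputs that reach a leaf form a convex set. The anchors therefore reach $K$ different leaves with label 1, and there is room for only one leaf with label 0. Choose the signs of the functions on the path to that leaf so that the path keeps to their negative sides. Every example with label 0 follows this path.

Every example with label 1 leaves the path at a node where its value is at least 1. Two anchors cannot leave at the same node, since their midpoint has value at most $-1$ there. So the path contains all $K$ nodes, one for each anchor. This gives (a), (b) and (c).

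Finally, $f_v(z_v)-f_v(z_v/2)\ge2$ gives the first part of (d). The second part follows from (c), because $f_v$ is affine. $\square$

We say that $v$ *cuts* the item $\xi_i$ if $f_v(\xi_i)\ge1$.

Optimal trees will be compared with *chains*. A chain tests $f_1,\dots,f_K$ in order, answers 1 at the first positive value, and answers 0 if there is none. The *standard chain* with coefficients $c_{v,i}$ uses
$$f_v(x)=-3+\frac{4x_v}{\alpha_v}+\sum_ic_{v,i}x'_i,\qquad\text{so that}\qquad\|w_v\|^2=\frac{16}{\alpha_v^2}+\sum_ic_{v,i}^2 .$$
Coefficients that we do not specify are zero.

**Lemma 4.2** *A standard chain fits the frame. Suppose that $f_v(\xi_i)\le1$ for all $v$, and that the first of these values to exceed $-1$ exists and equals 1. Then the chain fits $\xi_i$, and it fits every guard $(i,u)$ for which $f_u(\xi_i)\le-3$.*

**Proof:** We have $f_v(z_v)=1$, and $f_v(z_u)=f_v(0)=-3$ for $u\ne v$. So the anchors are fitted, and $\xi_i$ is fitted by assumption. For each $v$, every point with label 0 in the statement is the midpoint of a point with $f_v\le1$ and a point with $f_v\le-3$. $\square$

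Each distribution below has finitely many examples, divided into *common* and *rare* ones. The rare ones have total probability at most $1/2$. The common ones include the frame, number at most $\sqrt m$, and share the remaining probability equally. Hence they all occur in $S$ except with probability $\sqrt m\,e^{-\sqrt m/2}\le1/8$.

### 4.2 Results for large exponents

When $p$ is large, a node with a wide margin gives up much of it to widen a narrow margin very slightly. We let it do so at the expense of the guards that the sample has missed.

**Lemma 4.3** *Let $2\le p\le\infty$, and let $M$ be an integer with $64K^2\le M\le\min\{2^{p/2},m^{1/4}\}$. There is $P\in\mathcal P(K,\gamma)$ such that, with probability at least $1/2$, every $(K,p)$-optimal tree has error at least $cK\ln M/(\gamma^2m)$.*

**Proof:** *Description of the distribution.* Put
$$k=\lfloor K/2\rfloor,\qquad s=\lfloor1/(640\gamma^2)\rfloor,\qquad A=320s,\qquad N=Ms,\qquad\tau=10/M .$$
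Take $\alpha_v=4/\sqrt A$ for $k<v\le2k$, and $\alpha_v=1$ otherwise. For each $r\le k$ there is a group of $N$ items
$$\xi_i=(1-\tau)z_{k+r}+e'_i/2 .$$
These items are common, and so are their guards $(i,v)$ with $v\notin\{r,k+r\}$. The guard $(i,k+r)$ is not in the support. The guard $(i,r)$ is rare, with probability $q$ defined by $(1-q)^m=M^{-1/2}$. Thus
$$\frac{\ln M}{4m}\le q\le\frac{\ln M}{2m}.$$
There are at most $K^2N\le\sqrt m$ common examples, and $kNq\le1/2$.

Choose a subset $I_r$ of each group. Consider the standard chain with $c_{r,i}=8$ for $i\in I_r$, and $c_{k+r,i}=8\tau$ for the other items of group $r$. An item of group $r$ has value 1 at the node that carries its coefficient. If $i\in I_r$, it has value $1-4\tau$ at the later node $k+r$. All its other values are $-3$.

By Lemma 4.2, the chain fits the whole support except the rare guards of the items in the sets $I_r$. Its weights satisfy
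$$\|w_r\|^2=16+64|I_r|,\qquad\|w_{k+r}\|^2=A+64\tau^2(N-|I_r|).$$
When every $I_r$ is empty, all squared norms are at most $2A\le\gamma^{-2}$. Hence $P\in\mathcal P(K,\gamma)$.

*Comparison with an optimal tree.* The number of rare guards of a group that are absent from $S$ has mean $s\sqrt M$. Its variance is at most its mean, since $(1-2q)^m\le(1-q)^{2m}$. By Chebyshev's inequality it is below $s$ with probability at most $4/\sqrt M\le1/(2K)$. So with probability at least $1/2$, all common examples occur and each group has at least $s$ absent guards.

Let $I_r$ consist of $s$ items of group $r$ whose rare guards are absent. The resulting chain $T^*$ fits $S$. Its first $k$ nodes have squared norm at most $80s=A/4$, and the next $k$ have squared norm
$$G=A+64\tau^2(N-s).$$

Let $T$ be optimal, numbered as in Lemma 4.1, and let $j_r$ be the number of items of group $r$ that node $r$ cuts. The common guards are classified correctly. By (b) and (d), node $k+r$ must therefore cut the other $N-j_r$ items.

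Write $\langle w_{k+r},z_{k+r}\rangle=4(1+t)$, where $t\ge0$. For each of those items, $\langle w_{k+r},\xi_i-z_{k+r}/2\rangle\ge2$, which gives $w'_{k+r,i}\ge8\tau-4t$. Since $y^2\ge16\tau y-64\tau^2$ for all $y$, it follows that $(w'_{k+r,i})^2\ge64\tau^2-64\tau t$. Using $64\tau N=2A$, we obtain
$$\|w_{k+r}\|^2\ge A(1+t)^2+(N-j_r)(64\tau^2-64\tau t)\ge A+64\tau^2(N-j_r).$$

Suppose that $\sum_rj_r\le ks/2$. Then the average of $\|w_{k+r}\|^2$ over $r$ is at least $G+32\tau^2s=G+10A/M^2$. For $p=\infty$ this contradicts $J_\infty(T^*)^2=G$. For finite $p$, convexity and $M^2\le2^p$ give
$$\frac1k\sum_r\|w_{k+r}\|^p\ge\Bigl(G+\frac{10A}{M^2}\Bigr)^{p/2}\ge G^{p/2}+\frac{10A^{p/2}}{M^2}>G^{p/2}+\Bigl(\frac A4\Bigr)^{p/2}.$$
If $K$ is odd, the last node has norm 4 in $T^*$ and at least 4 in $T$. Hence $J_p(T)>J_p(T^*)$, again a contradiction.

So $\sum_rj_r>ks/2$. By (d), $T$ misclassifies that many rare guards, and $\mathrm{err}(T)\ge ksq/2$. $\square$

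### 4.3 Results for deep trees

The next example accounts for the term $\ln K$. An item can be cut at many nodes, and the sample usually misses the guard of at least one of them.

**Lemma 4.4** *There is an absolute constant $K_0$ with the following property. For $K\ge K_0$ and $2\le p\le\infty$ there is $P\in\mathcal P(K,\gamma)$ such that, with probability at least $1/2$, every $(K,p)$-optimal tree has error at least $cK\ln K/(\gamma^2m)$.*

**Proof:** *Description of the distribution.* Let every $\alpha_v$ be $1/8$, and put $s=\lfloor1/(3000\gamma^2)\rfloor\ge4$. Each node $v$ *owns* $s$ common items $\xi_i=(e'_i-e_v)/2$. The guards $(i,u)$ for which $u$ is not the owner are rare, each with probability $q=\ln K/(4m)$. There are no other guards.

Assign each item to one node $u$. Put $c_{u,i}=40$ if $u$ is its owner, and $c_{u,i}=8$ otherwise. In the standard chain, the item has value 1 at $u$ and at most $-3$ elsewhere. So the chain fits everything except the guards $(i,u)$ for which $i$ is assigned to $u$. Assigning every item to its owner fits the whole support, with squared norms $1024+1600s\le\gamma^{-2}$. Hence $P\in\mathcal P(K,\gamma)$.

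*Comparison with an optimal tree.* Extend $S$ to an infinite independent sequence, and let $S'$ be an initial segment whose length is an independent Poisson variable of mean $2m$. Then $S'$ contains $S$ except with probability at most $2/m$. The rare guards are absent from $S'$ independently, each with probability $e^{-2mq}=K^{-1/2}$.

Assign the items in turn. Call a node *full* once it has received $2s$ items that it does not own; at most $K/2$ nodes are ever full. Assign item $i$ to a node $u$ that is neither full nor its owner, and whose guard $(i,u)$ is absent from $S'$. If there is no such node, assign it to its owner.

Given the earlier assignments, the owner is used with probability at most $\epsilon_K=(1-K^{-1/2})^{K/2-1}$. By Markov's inequality, some node receives more than $s/16$ of its own items with probability at most $16K\epsilon_K$. This is at most $1/8$ for $K\ge K_0$. So with probability at least $1/2$, all common examples occur and $S$ is fitted by a chain whose squared norms are at most
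$$1024+128s+100s\le512s .$$

By the power mean inequality, an optimal tree $T$ then has $D(T)\le512Ks$. Number it as in Lemma 4.1. If $v$ cuts an item that it owns, then $\langle w_v,\xi_i-z_v/2\rangle\ge2$ and $\langle w_v,e_v\rangle\ge32$ give $w'_{v,i}\ge40$. This can happen for at most $512Ks/1600<Ks/2$ items. Every other item is cut by a node that does not own it, which makes $T$ misclassify a rare guard. Hence $\mathrm{err}(T)\ge Ksq/2$. $\square$

### 4.4 Results for small exponents

When $p<2$, one very narrow margin can cost less than many moderately narrow ones. A single node can then memorize examples that the other nodes should have learned from.

**Lemma 4.5** *Let $1\le p<\infty$. There is $P\in\mathcal P(K,\gamma)$ such that, with probability at least $1/2$, every $(K,p)$-optimal tree has error at least $cK^{2/p}/(\gamma^2m)$.*

**Proof:** *Description of the distribution.* Put
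$$W=\frac1{4\gamma},\qquad H=W^2\Bigl(\frac{K-1}4\Bigr)^{2/p},\qquad\pi=\frac H{512m}.$$
Then $H\ge W^2K^{2/p}/64\ge32$ and $\pi\le1/2$. Take $\alpha_1=1$, and $\alpha_v=4/W$ for $v\ge2$. For each $v\ge2$ there is a group of $N=\lceil8K^2/\gamma^2\rceil$ items
$$\xi_i=5z_v/8+e'_i/2 .$$
All items are rare and share the probability $\pi$ equally. There are no guards.

The chain with $f_1=-3+4x_1$, and $f_v=-9+16x_v/\alpha_v$ for $v\ge2$, fits the support with norms at most $1/\gamma$. Hence $P\in\mathcal P(K,\gamma)$.

*Comparison with an optimal tree.* By Markov's inequality, with probability at least $1/2$ the sample contains the frame and at most $4\pi m=H/128$ items. The standard chain with $c_{1,i}=8$ for those items fits $S$, and its root has squared norm at most $16+H/2\le H$. An optimal tree $T$ therefore has
$$J_p(T)\le H^{p/2}+(K-1)W^p=\tfrac54(K-1)W^p .$$
Number it as in Lemma 4.1. By (d), every node $v\ge2$ has $\|w_v\|\ge W$. So at least half of these nodes have $\|w_v\|\le3W/2$. For such a node,
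$$f_v(5z_v/8)\le f_v(z_v/2)+\frac{3W}2\cdot\frac{\alpha_v}8\le-\frac14 .$$
For $u\ne v$, the inequalities $f_u(z_u)\ge1$ and $f_u((z_u+z_v)/2)\le-1$ give $f_u(z_v)\le-3$. Together with $f_u(z_v/2)\le-1$, this gives $f_u(5z_v/8)\le-1$.

By (c), an item of group $v$ is thus misclassified unless $|w'_{u,i}|\ge1/2$ for some $u$. There are at most $4D(T)$ such items, and $4D(T)\le4K^2/\gamma^2\le N/2$ by Lemma 3.3(ii). So $T$ misclassifies at least half the items in at least half the groups, and $\mathrm{err}(T)\ge\pi/4$. $\square$

### 4.5 Summary of the lower bounds

**Theorem 4.6** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $K\ge2$, $0<\gamma\le\gamma_0$, $m\ge(K/\gamma)^8$ and $1\le p\le\infty$. There is a distribution $P\in\mathcal P(K,\gamma)$, in some finite dimension, such that with probability at least $1/2$ every $(K,p)$-optimal tree satisfies*
$$\mathrm{err}(T)\ge c\,\frac{\rho_p(K,m)}{\gamma^2m}.$$

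**Proof:** For $p<2$ this is Lemma 4.5.

If $p\ge4\log_2K+12$, take $M=\lfloor\min\{2^{p/2},m^{1/4}\}\rfloor$. Then $M\ge64K^2$ and $\ln M\ge c\min\{p+\ln K,\ln m\}$, so Lemma 4.3 gives the result.

In the remaining case $p+\ln K\le C\ln K$. If $K\ge K_0$, use Lemma 4.4. If $K<K_0$, then $\rho_p(K,m)$ is bounded by an absolute constant, and Lemma 4.5 suffices. $\square$

The algorithm FAT replaces each hyperplane by the one of maximal margin that performs the same split of the sample. Its output fits $S$ with no larger norms, so it sends $(K,p)$-optimal trees to $(K,p)$-optimal trees. The case $p=\infty$ therefore has the following consequence.

**Corollary 4.7** *Let $K,\gamma,m$ be as in Theorem 4.6. There is $P\in\mathcal P(K,\gamma)$ such that, with probability at least $1/2$, FAT applied to any $(K,\infty)$-optimal tree returns a tree with*
$$D(T)\le\frac K{\gamma^2}\qquad\text{and}\qquad\mathrm{err}(T)\ge c\,\frac{K\ln m}{\gamma^2m}.$$

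## 5 Conclusions

The margin term in the bound of [5] contains two logarithms of the sample size. By Theorem 3.6, one can be removed for all consistent trees, with a logarithm of the depth remaining. By Corollary 4.7 the other cannot, even if the tree has only two nodes, its smallest margin is as large as possible, and each node is a Support Vector Machine for its split. It does disappear for the trees that minimize $\sum_v\gamma_v^{-2}$.

In the range of Theorem 4.6, the worst-case rate of every criterion $\sum_v\gamma_v^{-p}$ with $p\ge1$ is now known. Exponents above 2 pay for the size of $p$ until it reaches $\ln m$, and a fixed exponent below 2 pays a power of $K$. This supports the suggestion in [5] of squaring the margin in MOC1, although our theorems concern global optima and not that greedy procedure.

Two ranges remain open. Our upper and lower bounds differ by a factor $1/(2-p)$ as $p$ approaches 2 from below, and we have not proved the lower bounds for samples smaller than $(K/\gamma)^8$.
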